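\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}

\title{Width-independent gradient descent: analysis and applications to deep networks in the feature-learning scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks are often trained in a scaling where every layer learns features, using step-sizes tuned on much narrower networks. Smoothness-based analyses cannot justify this. With two or more hidden layers, the Lipschitz constant of the gradient near the initial point grows with the width. We prove convergence guarantees in this scaling that do not depend on the width at all, for networks of any depth with bounded smooth activations and Gaussian initialization. With $K$ hidden layers, $T$ steps of stochastic gradient descent with slightly perturbed biases reduce the squared gradient norm to $T^{-\Omega(1/K)}$. The step-size and the bound are the same for every width, input dimension and data distribution. A similar bound holds in the nuclear norm for a spectral variant of duality structure gradient descent on a finite training set. For unmodified gradient descent with backtracking, we show that the work needed to reach a given gradient norm is also bounded independently of the width and the data, though without an explicit rate. The main tool is a finite-width inequality showing that back-propagation through a Gaussian matrix cannot concentrate on a few nodes.
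\end{abstract}

\section{Introduction}

A theory of neural network training should say which step-sizes are safe and how many steps are needed, under assumptions that networks actually satisfy. Flynn \cite{flynn} gave such a theory for networks with bounded smooth activations. The loss has no Lipschitz gradient, but its curvature in one layer is bounded by a polynomial in the norms of the later layers. The resulting algorithm, duality structure gradient descent (\textsc{dsgd}), updates one layer at a time, and one of its variants takes steepest descent steps in the spectral norm.

The constants in that analysis are polynomial in the width $n$, so the certified step-sizes vanish as the network grows. Practice suggests that they need not. In the maximal update parametrization, every hidden layer moves by an amount of order one as $n\to\infty$ \cite{yanghu}, and step-sizes are observed to transfer between widths \cite{transfer}. This leads to the question studied here. \emph{In this scaling, can a deep network be trained to a given gradient norm in a number of steps that is independent of its width?}

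We show that it can. The statements hold at every finite width, and they assume neither that the weights stay bounded nor that the features stay near their initial values. To our knowledge they are the first of this kind for nonlinear networks with two or more trained hidden layers in this parametrization. The argument has three parts.

\paragraph{Smoothness from tails}
Even near the initial point, the gradient has no modulus of continuity that is uniform in $n$ (Proposition \ref{prop:example}). The cause is that a back-propagated vector may put a constant fraction of its energy on very few nodes. Lemma \ref{lem:smooth} shows that, on bounded sets of weights, this is the only obstruction. As in \cite{flynn} the estimate is triangular: the backward vector of one layer is controlled by the tails of the backward vectors in later layers.

\paragraph{Noisy queries to the initial weights}
Training uses an initial weight matrix $G$ only by multiplying it with activations and multiplying its transpose with error signals. The activations are bounded. We show that if each forward product carries Gaussian noise of size $\nu$, then after $N$ passes every coordinate of a backward product is $O(\sqrt N/\nu)$ times the size of the error signal, however the vectors were chosen (Theorem \ref{thm:query}). This bound does not involve $n$. It is also sublinear in $N$, so there are safe step-sizes whose sum is as large as we like.

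\paragraph{Returning to the original loss}
The noise can be placed in the biases. Each noisy pass then computes an exact gradient at a nearby parameter, and we show that these parameters are approximately stationary for the original loss. The noise can also be used purely as a device in the proof. Together with the triangular estimate, this handles gradient descent with no perturbation.

\medskip
The results concern stationary points and not global minima. They require bounded activations with two bounded derivatives, as in \cite{flynn}, so the logistic function and $\tanh$ are covered and ReLU is not.

\subsection{Outline}
Section \ref{sec:example} gives an example where the gradient is not uniformly continuous as the width grows. Section \ref{sec:query} states the inequality for Gaussian matrices. Section \ref{sec:nn} applies it to networks. The main results are Theorem \ref{thm:sgd} on stochastic gradient descent (\textsc{sgd}), Theorem \ref{thm:batch} on spectral \textsc{dsgd}, and Theorem \ref{thm:plain} on gradient descent without noise. Section \ref{sec:discuss} lists what remains open. The longer proofs are in the appendix.

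\subsection{Related work}
Mu and Klabjan \cite{mu} proved that gradient descent on an $L$-layer network reduces the squared gradient norm at the rate $T^{-1/L}$, from any initial point and without bounded iterates; see also Wang \cite{wang}. Like \cite{flynn}, the analysis of \cite{mu} bounds the curvature in terms of the norms of the weights. In our scaling no such bound can be uniform in the width. The growth of the worst-case smoothness constant like $\sqrt n$ in the spectral geometry was pointed out by Xu, Li and Lu \cite{xu}, and Section \ref{sec:example} is an instance of it. Duality maps for rescaled operator norms are developed by Bernstein and Newhouse \cite{modular}.

Guarantees that survive large width are known in other regimes. In the kernel regime the features barely move \cite{du}. With one hidden layer \cite{mei}, or with hidden weights of size $1/n$ \cite{nguyen}, the backward vectors can be bounded coordinate by coordinate. Our hidden weights have size $1/\sqrt n$, and that argument loses a factor $\sqrt n$ per layer. For linear networks in our scaling, see \cite{chizat,hayou}.

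For nonlinear networks in this scaling, Yang and Hu \cite{yanghu} describe the limit $n\to\infty$ for a fixed number of steps, and Bordelon and Pehlevan \cite{dmft} give a field-theoretic description. Chen et al.\ \cite{chen} show that in the limit, a point at which training has converged is a global minimum. Finite-width errors for limits of this type are bounded in \cite{quant}, which also shows that the error can be of order one after about $\log_2n$ steps. These works do not give a number of steps after which the gradient is small. Our proofs do not use an infinite-width limit.

On bounded sets our loss is Lipschitz uniformly in $n$. For Lipschitz functions there are dimension-free methods that make an \emph{average} of nearby gradients small \cite{cutkosky}. Getting close to a point with a small gradient is not possible at a dimension-free rate in that class \cite{kornowski}, so our results need the structure of the network.

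Several of our tools are borrowed. Conditioning a Gaussian matrix on adaptive products is due to Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{bayati}. Completing the residuals to independent Gaussian vectors follows Li and Wei \cite{liwei}. Berthier, Montanari and Nguyen \cite{berthier} add a vanishing perturbation to avoid degenerate queries, as we do in Lemma \ref{lem:finite}. The principle that noise limits what adaptive queries can learn comes from adaptive data analysis \cite{dwork}, and evaluating gradients at perturbed points is randomized smoothing \cite{duchi}. The new step is to combine these with bounded activations to obtain a curvature bound that is free of the width and sublinear in time.

\paragraph{Notation}
Let $H$ be $\R^n$ with the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and the norm $|u|=\langle u,u\rangle^{1/2}$. The usual norms are written $\|u\|_2$ and $\|u\|_\infty$, and $\odot$ is the entrywise product. The spaces $\R^d$ and $\R$ carry their Euclidean inner products. We write $u\otimes v$ for the map $v'\mapsto\langle v,v'\rangle u$. Adjoints and the operator, Hilbert--Schmidt and nuclear norms refer to these inner products. For $n\times n$ matrices they are the usual ones. For $M>0$ set
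\[
\tail_M(v)=\min\{|v-v'|:\|v'\|_\infty\le M\}.
\]
This is $1$-Lipschitz in $v$ and nondecreasing in each $|v_i|$, and
\begin{equation}\label{eq:tailmoment}
\tail_M(v)^2\le M^{2-p}\,\frac1n\sum_i|v_i|^p\qquad(p\ge2).
\end{equation}

We use two standard facts \cite{blm,vershynin}.
\begin{itemize}
\item[(G1)] If $Y$ is an $r\times s$ matrix of independent standard Gaussians and $p\ge1$, then $(\E\|Y\|_\op^p)^{1/p}$ is at most an absolute constant times $\sqrt{p\max\{r,s\}}$. Here, and in Appendix \ref{app:query}, $\|\cdot\|_\op$ is the usual spectral norm.
\item[(G2)] An $L$-Lipschitz real function of a standard Gaussian vector has variance at most $L^2$.
\end{itemize}

\section{Motivating example}\label{sec:example}

Take a $\tanh$ network with two hidden layers of width $n$, and train it to map the input $0$ to the output $1$. In terms of the first-layer bias $\beta\in H$, the hidden matrix $W$ and the output weights $a\in H$, the loss is
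\[
f(\beta,W,a)=\tfrac12(y-1)^2,\qquad y=\langle a,\tanh(W\tanh\beta)\rangle .
\]
Initially $\beta=0$, the vector $a$ is standard Gaussian, and $W=G$ has independent $N(0,1/n)$ entries. The gradient in $\beta$, for the inner product of $H$, is
\[
\nabla_\beta f=(y-1)\tanh'(\beta)\odot W^\top\big(\tanh'(W\tanh\beta)\odot a\big).
\]
At the initial point its norm tends to $1$ as $n\to\infty$.

\begin{prop}\label{prop:example}
With probability tending to one, there is a matrix $W$ with $\|W-G\|_F\le2$ such that
\[
|\nabla_\beta f(e_1,W,a)-\nabla_\beta f(0,W,a)|\ge\tfrac12,\qquad\text{although } |e_1|=n^{-1/2}.
\]
\end{prop}

\begin{proof}
Replace the first column of $G$ by $a/\sqrt n$. Then $\|W-G\|_F\to\sqrt2$ and $|a|\to1$ in probability. At $\beta=0$ the first coordinate of the gradient is $-\sqrt n|a|^2$. At $\beta=e_1$ we have $0\le y\le|a|^2/\sqrt n$, so $|y-1|\le1$ with probability tending to one. The same coordinate then has absolute value at most $\tanh'(1)\sqrt n|a|^2\le0.42\sqrt n|a|^2$. The two gradients therefore differ by at least $0.58|a|^2$ in norm.
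\end{proof}

Feature learning moves $W$ by a Frobenius distance of order one, so weight norms cannot exclude such matrices. Any bound on the curvature in terms of those norms is at least of order $\sqrt n$, even within a single layer. We must show that training does not find these matrices.

\section{Noisy queries to a Gaussian matrix}\label{sec:query}

In the example, one column of $W$ is aligned with the vector being back-propagated. This section bounds the alignment that any algorithm can achieve with a Gaussian column.

\begin{dfn}\label{def:query}
Let $G$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Let $\xi_1,\dots,\xi_N$ be standard Gaussian vectors, independent of each other and of $G$. In round $s=1,\dots,N$, a \emph{query procedure with noise $\nu$}
\begin{enumerate}
\item chooses $h_s\in[-1,1]^n$ and receives $Gh_s+\nu\xi_s$;
\item chooses $\delta_s\in\R^n$ and receives $G^\top\delta_s$.
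\end{enumerate}
Each choice is a measurable function of the earlier answers and of randomness independent of $(G,\xi_1,\dots,\xi_N)$. The \emph{alignment} of the procedure with column $i$ is
\[
\omega_i=\max_{s\le N}\frac{|(G^\top\delta_s)_i|}{|\delta_s|},\qquad\text{where }0/0=0 .
\]
\end{dfn}

\begin{thm}\label{thm:query}
There is an absolute constant $c_1\ge1$ such that, for all $n,N\ge1$ and $0<\nu\le1$, every query procedure satisfies
\[
(\E\,\omega_i^p)^{1/p}\le c_1\frac{\sqrt{pN}}{\nu}\qquad(1\le i\le n,\ p\ge1).
\]
\end{thm}

The proof is in the appendix. It writes $G^\top\delta_s$ as a combination of independent Gaussian vectors plus a combination of the bounded vectors $h_r$. The coefficients of the second combination can be read off from the correlations of $\delta_s$ with the noise. This is a finite-width counterpart of the response term in \cite{yanghu,dmft}.

The order $\sqrt N/\nu$ is attained for large $n$ by querying $e_1$ in every round and taking $\delta_N$ to be the average of the answers. Without noise, one such round gives $\omega_1\approx\sqrt n$.

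\section{Application to deep networks}\label{sec:nn}

The network has $K$ hidden layers of width $n$. Its parameter $w$ consists of $2K+1$ blocks: maps $W_1:\R^d\to H$ and $W_2,\dots,W_K:H\to H$, biases $\beta_1,\dots,\beta_K\in H$, and output weights $a\in H$. On an example $X=(x,z)$ it computes
\[
h^0=x,\qquad u^k=W_kh^{k-1}+\beta_k,\qquad h^k=\sigma(u^k),\qquad y=\langle a,h^K\rangle .
\]
The loss on this example is $f_X(w)=\ell(y,z)$. The objective is $f=\E_{X\sim\mathcal D}f_X$, where $\mathcal D$ may be an empirical or a population distribution.

\begin{asu}\label{asu:net}
The inputs satisfy $\|x\|_2\le1$. The functions $\sigma$ and $\ell(\cdot,z)$ are twice continuously differentiable, with $|\sigma|\le1$ and $\ell\ge0$. The quantities $|\sigma'|$, $|\sigma''|$, $\ell(0,z)$, $|\ell'(0,z)|$ and $|\ell''|$ are at most $c_0$, where primes on $\ell$ denote derivatives in $y$.
\end{asu}

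For bounded targets this allows the squared loss, the logistic loss, and the loss $(\sigma(y)-z)^2$ of \cite{flynn}.

\begin{asu}\label{asu:init}
For $k\ge2$ the matrix $W_k(0)=G_k$ has $N(0,1/n)$ entries, and $a(0)$ has $N(0,1)$ entries, all independent. The initial first layer and biases are arbitrary but independent of these.
\end{asu}

Both assumptions are in force from now on. An \emph{instance} is a choice of $n,d,\mathcal D,\sigma,\ell$ and initial distribution satisfying them. The letters $C$ and $c$ denote positive constants that depend only on $K$ and $c_0$.

Regard vectors in $H$ as maps $\R\to H$. We use three norms on parameters:
\[
\|w\|^2=\sum_j\|w_j\|_{\mathrm{HS}}^2,\qquad
\|w\|_\circ=\sum_j\|w_j\|_\op,\qquad
\|w\|_*=\max_j\|w_j\|_\nuc ,
\]
where $j$ ranges over the blocks. The last two are dual to each other, and $c\|w\|_\circ\le\|w\|\le C\|w\|_*$. Gradients are taken in the inner product of $\|\cdot\|$. Back-propagation computes
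\begin{equation}\label{eq:backprop}
b^K=\ell'(y,z)\,a,\qquad \delta^k=\sigma'(u^k)\odot b^k,\qquad b^{k-1}=W_k^\top\delta^k\quad(k\ge2),
\end{equation}
and then
\begin{equation}\label{eq:grad}
\nabla_{W_k}f_X=\delta^k\otimes h^{k-1},\qquad\nabla_{\beta_k}f_X=\delta^k,\qquad\nabla_af_X=\ell'(y,z)\,h^K .
\end{equation}
Descent along \eqref{eq:grad} with a step-size independent of $n$ is the maximal update parametrization of \cite{yanghu}.

\subsection{Gradient smoothness from tails}

For $R\ge1$ put
\[
\B_R=\{w:|a|\le R,\ \|W_k\|_\op\le R\text{ for }2\le k\le K\},\qquad P=R^{K+1}.
\]
The set $\B_R$ is convex and places no restriction on $W_1$ or the biases. By (G1),
\begin{equation}\label{eq:init}
\Pr\big(w(0)\notin\B_R\big)\le C/R^2 .
\end{equation}

\begin{lem}\label{lem:smooth}
Let $w,w'\in\B_R$, $D=\|w'-w\|_\circ$ and $M\ge1$. Fix an example $X$, and let $b^k$ and $b'^k$ be its backward vectors at $w$ and $w'$. Then $|\ell'|$, $|b^k|$, $|\delta^k|$ and $\|\nabla f_X(w)\|_*$ are at most $CP$, and
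\begin{align}
|b'^k-b^k|&\le C\Big(P^2MD+P\sum_{j>k}\tail_M(b^j)\Big),\label{eq:triangular}\\
\|\nabla f_X(w')-\nabla f_X(w)\|_*&\le C\Big(P^2MD+P\sum_{j\ge1}\tail_M(b^j)\Big),\label{eq:gradcont}\\
f_X(w')-f_X(w)-\langle\nabla f_X(w),w'-w\rangle&\le CD\Big(P^2MD+P\sum_{j\ge1}\tail_M(b^j)\Big).\label{eq:descent}
\end{align}
\end{lem}

Only the tails at $w$ appear on the right. It is therefore enough to control them at the points where the algorithm evaluates a gradient.

Let $\xi$ be a random parameter whose bias blocks are independent standard Gaussian vectors and whose other blocks are zero. Define
\[
F(w)=\E_\xi f(w+\nu\xi).
\]
The next lemma says that the gradient at $w+\nu\xi$ hardly depends on $\xi$. It needs no assumption on tails.

\begin{lem}\label{lem:conc}
For $w\in\B_R$ and every example $X$,
\[
\E_\xi\big\|\nabla f_X(w+\nu\xi)-\E_\xi\nabla f_X(w+\nu\xi)\big\|_*^2\le C\nu^2P^4 .
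\]
Consequently $\E_\xi\|\nabla f(w+\nu\xi)-\nabla F(w)\|_*^2\le C\nu^2P^4$.
\end{lem}

Both lemmas are proved in the appendix.

\subsection{Descent along the trajectory}

\begin{alg}[Descent with perturbed biases]\label{alg:main}
In \emph{stochastic mode}, $m=1$ and $X_{t,1}$ is a fresh sample from $\mathcal D$. In \emph{batch mode}, $\mathcal D$ is uniform on $m$ examples and $X_{t,i}$ is the $i$th of them. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw independent copies $\xi_{t,1},\dots,\xi_{t,m}$ of $\xi$, and compute
\[
g(t)=\frac1m\sum_{i=1}^m\nabla f_{X_{t,i}}\big(w(t)+\nu\xi_{t,i}\big).
\]
\item In stochastic mode, set $\Delta(t)=g(t)$. In batch mode, choose a block $g_j$ of $g(t)$ with the largest nuclear norm, and set
\[
\Delta_j(t)=\|g_j\|_\nuc\,(g_jg_j^*+\lambda^2I)^{-1/2}g_j ,
\]
with all other blocks of $\Delta(t)$ equal to zero.
\item Set $w(t+1)=w(t)-\eta\Delta(t)$, and report $\tilde w(t)=w(t)+\nu\xi_{t,1}$.
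\end{enumerate}
\end{alg}

As $\nu,\lambda\to0$, stochastic mode becomes ordinary \textsc{sgd}. Batch mode becomes the spectral variant of \textsc{dsgd}, with the same weight given to every block. For $T\ge m(1+\log m)$ we use the settings
\begin{equation}\label{eq:settings}
S=\frac{T}{m(1+\log m)},\qquad R=S^{1/(14K+21)},\qquad\eta=\frac RT,\qquad\nu=S^{-1/7},\qquad\lambda=\frac1{mR}.
\end{equation}
None of them involves $n$ or $d$. Note that $\nu P^2=1/R$.

Let $\tau$ be the first $t$ with $w(t)\notin\B_R$, or $T$ if that is smaller. This stopping time is used only in the analysis. Let $\mathcal F_t$ be generated by $w(0)$ and all draws before iteration $t$.

\begin{prop}\label{prop:traj}
In either mode, with the settings \eqref{eq:settings},
\[
\eta\,\E\sum_{t<\tau}\langle\nabla F(w(t)),\Delta(t)\rangle\le C .
\]
\end{prop}

This is the inequality that a Lipschitz gradient would normally supply. The proof, given in the appendix, obtains it from Theorem \ref{thm:query} and Lemma \ref{lem:smooth}.

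If $\tau<T$, then either $w(0)\notin\B_{R/2}$ or $\|w(\tau)-w(0)\|_\circ>R/2$. Hence
\begin{equation}\label{eq:exit}
\Pr(\tau<T)\le\frac C{R^2}\Big(1+\E\|w(\tau)-w(0)\|_\circ^2\Big).
\end{equation}

\subsection{Stochastic analysis}

\begin{thm}\label{thm:sgd}
Run Algorithm \ref{alg:main} in stochastic mode with the settings \eqref{eq:settings}. For every width, input dimension and data distribution, and every $T\ge1$,
\[
\frac1T\sum_{t<T}\E\min\big\{1,\|\nabla f(\tilde w(t))\|^2\big\}\le C\,T^{-1/(14K+21)} .
\]
\end{thm}

\begin{proof}
We have $\E[g(t)\mid\mathcal F_t]=\nabla F(w(t))$ and $\{t<\tau\}\in\mathcal F_t$. Proposition \ref{prop:traj} therefore gives
\[
\eta\,\E\sum_{t<\tau}\|\nabla F(w(t))\|^2\le C .
\]
Split each step into its conditional mean and a martingale difference. By the Cauchy--Schwarz inequality and the orthogonality of martingale differences,
\[
\E\|w(\tau)-w(0)\|^2\le C\eta T+C\eta^2TP^2\le CR .
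\]
So $\Pr(\tau<T)\le C/R$ by \eqref{eq:exit}. Now apply Lemma \ref{lem:conc} conditionally on $\mathcal F_t$. The average in the theorem is at most
\[
\Pr(\tau<T)+\frac2T\,\E\sum_{t<\tau}\|\nabla F(w(t))\|^2+C\nu^2P^4\le\frac CR .\qedhere
\]
\end{proof}

Thus, for $0<\epsilon<1$, after $(C/\epsilon^2)^{14K+21}$ samples a uniformly chosen reported point has $\|\nabla f\|\le\epsilon$ with probability at least $0.99$. This is the gradient of the original objective, measured in a fixed norm.

\subsection{Batch analysis}

For the spectral duality map we obtain stationarity in the stronger norm $\|\cdot\|_*$. The cost is a nearly linear dependence on the size of the training set.

\begin{thm}\label{thm:batch}
Run Algorithm \ref{alg:main} in batch mode with the settings \eqref{eq:settings}. For every width, input dimension and set of $m$ examples,
\[
\frac1T\sum_{t<T}\E\min\big\{1,\|\nabla f(\tilde w(t))\|_*^2\big\}\le C\left(\frac{m(1+\log m)}{T}\right)^{1/(14K+21)} .
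\]
\end{thm}

\begin{proof}
Drop the index $t$. Each block of $g$ has rank at most $m$, and $s^2/\sqrt{s^2+\lambda^2}\ge s-\lambda$ for $s\ge0$. The singular value decomposition then gives
\[
\|\Delta\|_\circ\le\|g\|_*,\qquad\langle g,\Delta\rangle\ge\|g\|_*\big(\|g\|_*-m\lambda\big).
\]
Since $m\lambda=1/R$, it follows that
\[
\langle\nabla F,\Delta\rangle\ge\tfrac12\|g\|_*^2-R^{-2}-\|g-\nabla F\|_*^2 .
\]
On $\{t<\tau\}$, Lemma \ref{lem:conc} and convexity give $\E[\|g-\nabla F\|_*^2\mid\mathcal F_t]\le C/R^2$. Proposition \ref{prop:traj} now yields
\[
\eta\,\E\sum_{t<\tau}\|g(t)\|_*^2\le C .
\]
By the Cauchy--Schwarz inequality, $\E\|w(\tau)-w(0)\|_\circ^2\le C\eta T=CR$, so $\Pr(\tau<T)\le C/R$. Lemma \ref{lem:conc} also gives $\E[\|\nabla f(\tilde w(t))-g(t)\|_*^2\mid\mathcal F_t]\le C/R^2$ on $\{t<\tau\}$. The average in the theorem is therefore at most $C/R$.
\end{proof}

\subsection{Gradient descent without noise}

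Now consider the textbook method $w(t+1)=w(t)-\eta_t\nabla f(w(t))$, where $\eta_t$ is the largest of $1,\frac12,\frac14,\dots$ such that
\begin{equation}\label{eq:armijo}
f(w(t+1))\le f(w(t))-\tfrac12\eta_t\|\nabla f(w(t))\|^2 .
\end{equation}

\begin{thm}\label{thm:plain}
For all $\epsilon,\alpha\in(0,1)$ there is a number $T=T(\epsilon,\alpha,K,c_0)$ with the following property. For every width, input dimension and data distribution, with probability at least $1-\alpha$, gradient descent with backtracking reaches a point with $\|\nabla f\|\le\epsilon$ after at most $T$ evaluations of $f$ and $\nabla f$.
\end{thm}

To prove this we track the averaged tails
\[
\T^k_M(w)=\E_{X\sim\mathcal D}\tail_M\big(b^k(w;X)\big),\qquad\T_M=\sum_k\T_M^k .
\]
Over a fixed number of steps they can be controlled by comparison with a noisy run.

\begin{lem}\label{lem:finite}
Fix $R_0\ge1$ and numbers $\eta_0,\dots,\eta_{t-1}\in(0,1]$. Let $w(t)$ be the result of exact gradient descent with these step-sizes. Then
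\[
\lim_{M\to\infty}\ \sup_{\text{instances}}\E\big[\mathbf 1\{w(0)\in\B_{R_0}\}\,\T_M(w(t))\big]=0 .
\]
\end{lem}

The lemma leaves open that the tails worsen so quickly that the accepted step-sizes have a finite sum. The triangular form of \eqref{eq:triangular} excludes this, one layer at a time, starting from the output. Both proofs are in the appendix.

\section{Discussion}\label{sec:discuss}

The curvature of a deep network near its initial point grows with the width, but the methods studied here do not pay for it. To meet large curvature, an algorithm must align an error signal with a few columns of a random matrix, and bounded noisy activations reveal those columns only slowly. This gives explicit step-sizes that are valid at all widths at once.

Some parts of the picture are missing. Our polynomial rates require perturbed biases. The proof of Theorem \ref{thm:plain} is a compactness argument and gives no rate, and we do not know whether unperturbed \textsc{sgd} with a constant step-size has a polynomial rate uniformly in the width. The exponent $14K+21$ has not been optimized. It is linear in the depth, as is the exponent in \cite{mu}, because the weights are allowed to grow. We also do not know whether the dependence on $m$ in Theorem \ref{thm:batch} is necessary, or whether the rates extend to unbounded activations.

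\appendix
\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:query}}\label{app:query}

By the Cauchy--Schwarz inequality, $\omega_i\le\sqrt n\|Ge_i\|_2$. If $N>n$ the claim follows from (G1). Assume from now on that $N\le n$.

\emph{Step 1: absorbing the noise into the matrix.}
Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_N$, and put
\[
Y=[\sqrt n\,G,\ \Xi]\in\R^{n\times(n+N)},\qquad v_s=(h_s/\sqrt n,\ \nu e_s)\in\R^{n+N}.
\]
The entries of $Y$ are independent standard Gaussians, and the $s$th forward answer is exactly $Yv_s$.

When $\delta_s$ is chosen, choose measurably a vector $q_s$ such that $q_1,\dots,q_s$ are orthonormal for the Euclidean inner product and their span contains $\delta_s$. This is possible because $s\le n$. Reveal in order the procedure's own randomness and then
\[
Yv_1,\quad Y^\top q_1,\quad Yv_2,\quad Y^\top q_2,\quad\dots
\]
These determine all the answers the procedure receives. So each $v_s$ and $q_s$ is determined by what has been revealed before it is used.

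\emph{Step 2: independent Gaussian residuals.}
At any stage, let $\Pi$ and $Q$ be the orthogonal projections onto the spans of the vectors $v_r$ and $q_r$ already used. Conditionally on what has been revealed, $(I-Q)Y(I-\Pi)$ has the law of $(I-Q)\tilde Y(I-\Pi)$, where $\tilde Y$ is an independent copy of $Y$.

This follows by induction. A new forward query reveals only the action of the remaining block on one known direction in the range of $I-\Pi$. That action is independent of the action on the orthogonal complement of the direction. A backward query is the same with rows in place of columns.

Let $\Pi_s$ be the projection onto the span of $v_1,\dots,v_s$. Since $q_s$ is a unit vector orthogonal to the earlier $q_r$, the vector $(I-\Pi_s)Y^\top q_s$ has conditional law $N(0,I-\Pi_s)$ just before the $s$th backward query. Take auxiliary independent standard Gaussian vectors $\zeta_s'\in\R^{n+N}$, and define
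\[
\zeta_s=(I-\Pi_s)Y^\top q_s+\Pi_s\zeta'_s .
\]
Condition on everything revealed before that query and on $\zeta_1',\dots,\zeta'_{s-1}$. Then $\zeta_1,\dots,\zeta_{s-1}$ are known and $\zeta_s$ is standard Gaussian. Hence the matrix $Z=[\zeta_1,\dots,\zeta_N]$ has independent standard Gaussian entries. By construction,
\begin{equation}\label{eq:span}
Y^\top q_s-\zeta_s\in\operatorname{span}\{v_1,\dots,v_N\}\qquad\text{for every }s .
\end{equation}

\emph{Step 3: reading off the coefficients.}
Let $\delta$ be any of the backward queries. Write $\delta=\sum_r\gamma_rq_r$, so that $\|\gamma\|_2=\|\delta\|_2=\sqrt n|\delta|$. By \eqref{eq:span} there is a vector $\kappa\in\R^N$ with
\[
Y^\top\delta=Z\gamma+\sum_r\kappa_rv_r .
\]
Let $Z'$ consist of the first $n$ rows of $Z$, and $Z''$ of the last $N$. Comparing the two groups of coordinates gives
\[
G^\top\delta=\frac{Z'\gamma}{\sqrt n}+\frac1n\sum_r\kappa_rh_r,\qquad
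\kappa=\frac{\Xi^\top\delta-Z''\gamma}{\nu}.
\]
Now use $\|h_r\|_\infty\le1$ and $\|\kappa\|_1\le\sqrt N\|\kappa\|_2$. If $Z'_i$ is the $i$th row of $Z'$, then
\[
\omega_i\le\|Z_i'\|_2+\frac{\sqrt N}{\nu}\cdot\frac{\|\Xi\|_\op+\|Z''\|_\op}{\sqrt n}.
\]
The theorem follows from (G1) and Minkowski's inequality, since $N\le n$ and $\nu\le1$. No independence between $Z$ and $\Xi$ is needed. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

Since $|h^K|\le1$, we have $|y|\le R$ and $|\ell'|\le CR$. The recursion \eqref{eq:backprop} gives
\begin{equation}\label{eq:sizes}
|b^k|,\ |\delta^k|\le CR^{K-k+2}\le CP .
\end{equation}
The nuclear norm of $u\otimes v$ is the product of the norms of $u$ and $v$. So \eqref{eq:grad} gives the bound on the gradient.

Write $[v]$ for the value of a quantity $v$ at $w'$ minus its value at $w$. The forward recursion gives $|[u^1]|\le D$ and $|[u^k]|\le D+c_0R|[u^{k-1}]|$. Therefore
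\[
|[u^k]|,\ |[h^k]|\le CR^{k-1}D,\qquad|[y]|,\ |[\ell']|\le CR^KD,\qquad|[b^K]|\le CPD .
\]
Split $b^k$ into a vector with entries in $[-M,M]$ and a remainder of norm $\tail_M(b^k)$. Use the bound on $\sigma''$ for the first part and the bound on $\sigma'$ for the second. This gives
\[
|[\sigma'(u^k)]\odot b^k|\le c_0M|[u^k]|+2c_0\tail_M(b^k).
\]
Consequently
\[
|[\delta^k]|\le c_0|[b^k]|+C\big(PMD+\tail_M(b^k)\big),\qquad
|[b^{k-1}]|\le R|[\delta^k]|+CPD .
\]
Unroll these inequalities from $k=K$. Each term is multiplied by at most $CR^{K-1}\le CP$. This proves \eqref{eq:triangular}, and the same bound for $|[\delta^k]|$ with the sum over $j\ge k$.

Next,
\[
\|[\delta^k\otimes h^{k-1}]\|_\nuc\le|[\delta^k]|+CP|[h^{k-1}]|,\qquad|[\ell'h^K]|\le CPD ,
\]
where $[h^0]=0$. This proves \eqref{eq:gradcont}. Integrating \eqref{eq:gradcont} along the segment from $w$ to $w'$ gives \eqref{eq:descent}. \qed

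\subsection{Proof of Lemma \ref{lem:conc}}

Evaluate the network at $w+\nu\xi$. For the unnormalized Euclidean norms, the map $\xi\mapsto u^k$ is $C\nu R^{k-1}$-Lipschitz, and hence so is each of its coordinates. Put $\bar u^k=\E u^k$. By (G2),
\begin{equation}\label{eq:coordvar}
\E(u_i^k-\bar u_i^k)^2\le C\nu^2R^{2k-2}\qquad\text{for every }i .
\end{equation}

Define $\bar h^0=x$, $\bar h^k=\sigma(\bar u^k)$ and $\bar y=\langle a,\bar h^K\rangle$. Define $\bar b^k$, $\bar\delta^k$ and $\bar g$ by inserting these into \eqref{eq:backprop} and \eqref{eq:grad}. They are deterministic and satisfy \eqref{eq:sizes}. Because \eqref{eq:coordvar} holds for each coordinate separately,
\[
\E\big|(\sigma'(u^k)-\sigma'(\bar u^k))\odot\bar b^k\big|^2\le C\nu^2R^{2k-2}|\bar b^k|^2\le C\nu^2P^2 .
\]
Inequality \eqref{eq:coordvar} also bounds the mean squares of $|h^k-\bar h^k|$, $|\ell'(y,z)-\ell'(\bar y,z)|$ and $|b^K-\bar b^K|$ by $C\nu^2P^2$. Now unroll the identities
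\[
\delta^k-\bar\delta^k=\sigma'(u^k)\odot(b^k-\bar b^k)+\big(\sigma'(u^k)-\sigma'(\bar u^k)\big)\odot\bar b^k,
\qquad
b^{k-1}-\bar b^{k-1}=W_k^\top(\delta^k-\bar\delta^k).
\]
This gives $\E|\delta^k-\bar\delta^k|^2\le C\nu^2P^4$. By \eqref{eq:grad},
\[
\E\|\nabla f_X(w+\nu\xi)-\bar g\|_*^2\le C\nu^2P^4 .
\]
Replacing $\bar g$ by the mean of the gradient costs at most a factor $4$. The second claim follows by averaging over $X$ and applying Jensen's inequality. \qed

\subsection{Proof of Proposition \ref{prop:traj}}\label{app:traj}

\emph{Step 1: the updates.}
For $t<\tau$ we have $\|\Delta(t)\|_\circ\le CP$ in both modes. We claim that, with $A=CmRP^2$,
\begin{equation}\label{eq:flat}
\|\Delta_{W_k}(t)^\top v\|_\infty\le A|v|\quad(k\ge2,\ v\in H),\qquad\|\Delta_a(t)\|_\infty\le A .
\end{equation}
Indeed, $(\delta\otimes h)^\top v=\langle\delta,v\rangle h$ and $\|h\|_\infty\le1$. So $g(t)$ satisfies \eqref{eq:flat} with $CP$ in place of $A$, which settles stochastic mode.

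In batch mode, $\Delta_{W_k}^\top v$ is either zero or equal to $g_{W_k}^\top v'$ for a vector with $|v'|\le CP|v|/\lambda$. The block $\Delta_a$ is $g_a$ times a scalar in $[0,1]$. This proves the claim.

\emph{Step 2: the backward vectors.}
Fix $k\ge2$ and write $W_k(t)=G_k+U_k(t)$. The matrix $U_k(t)$ is a function of the vectors computed in earlier passes. A pass uses $G_k$ and the noise $\xi^k$ of layer $k$ only through
\[
u^k=\big(G_kh^{k-1}+\nu\xi^k\big)+U_k(t)h^{k-1}+\beta_k(t),\qquad
b^{k-1}=G_k^\top\delta^k+U_k(t)^\top\delta^k .
\]
Treat the data, the other initial weights and the noise in the other layers as independent randomness. The reported points $\tilde w(t)$ are never fed back. The entire run, without stopping at $\tau$, is then a query procedure for $G_k$ with $N=mT$ rounds.

Let $\omega^{k-1}$ be its vector of alignments, and put $\omega^K_i=|a_i(0)|$. After enlarging $c_1$ if necessary, every coordinate of every $\omega^k$ satisfies the moment bound of Theorem \ref{thm:query}. By \eqref{eq:flat} and $\eta T=R$, every pass at a time $t<\tau$ satisfies
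\begin{equation}\label{eq:pointwise}
|b^k_i|\le C_2P\,(\omega_i^k+RA)\qquad(1\le k\le K,\ 1\le i\le n),
\end{equation}
for a constant $C_2\ge1$. Set
\[
p=2+2\log N,\qquad\Omega=e\,c_1\sqrt{pN}/\nu,\qquad M=C_2P(\Omega+RA).
\]
Then $\tail_M(b^k)\le C_2P\tail_\Omega(\omega^k)$ in every such pass. By \eqref{eq:tailmoment},
\[
\E\tail_\Omega(\omega^k)\le\Omega e^{-p/2}\le\Omega/T .
\]

Let $\rho_t$ be the mean of $\sum_k\tail_M(b^k(w(t)+\nu\xi;X))$ over a fresh $\xi$ and $X\sim\mathcal D$. In both modes, $\rho_t$ is the conditional expectation given $\mathcal F_t$ of the average of $\sum_k\tail_M(b^k)$ over the passes of iteration $t$. Therefore
\begin{equation}\label{eq:rho}
\E[\mathbf 1\{t<\tau\}\rho_t]\le CP\,\Omega/T\le C\eta M .
\end{equation}

\emph{Step 3: descent.}
Since $\eta P\le1$, for $t<\tau$ both $w(t)$ and $w(t+1)$ lie in $\B_{CR}$. Apply \eqref{eq:descent} to $w(t)+\nu\xi$ and $w(t+1)+\nu\xi$, and average over a fresh pair $(X,\xi)$. This gives
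\[
F(w(t+1))\le F(w(t))-\eta\langle\nabla F(w(t)),\Delta(t)\rangle+C\eta^2P^4M+C\eta P^2\rho_t .
\]
Sum over $t<\tau$ and take expectations. We have $F\ge0$ and $\E F(w(0))\le C(1+\E|a(0)|^2)\le C$. With \eqref{eq:rho} we obtain
\[
\eta\,\E\sum_{t<\tau}\langle\nabla F(w(t)),\Delta(t)\rangle\le C+C\eta^2TP^4M\le C+CR^2P^5\,\frac{\Omega+RA}T .
\]

It remains to insert \eqref{eq:settings}. Since $1+\log(mT)\le3(1+\log m)(1+\log S)$, we have
\[
\frac\Omega T\le\frac C\nu\sqrt{\frac{1+\log S}S}.
\]
Also $R^2P^5/\nu=R^{7K+10}$ and $S=R^{14K+21}$. Hence
\[
\frac{R^2P^5\Omega}T\le C\sqrt{\frac{1+\log S}{R}}\le C,\qquad
\frac{R^3P^5A}T\le\frac{CR^{7K+11}}S\le C .
\]
This proves the proposition. \qed

\subsection{Proof of Lemma \ref{lem:finite}}

Write $\E_0$ for expectation restricted to the event $\{w(0)\in\B_{R_0}\}$. All suprema below are over instances. Put
\[
\theta_s^k(M)=\sup\E_0\,\T_M^k(w(s)).
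\]
We prove that $\theta_t^k(M)\to0$ by induction on $t$, and for fixed $t$ by downward induction on $k$. So assume the claim for every layer at times $s<t$, and for the layers $j>k$ at time $t$.

For $0<\nu\le1$, define a second run $\hat w$ with the same initial point and step-sizes. Its gradient at time $s$ is the average of $\lceil\nu^{-2}\rceil$ terms $\nabla f_X(\hat w(s)+\nu\xi)$, with independent pairs $(X,\xi)$. A step from $\B_r$ lands in $\B_{r+Cr^{K+1}}$. So, on our event, both runs stay until time $t$ in a set $\B_R$, where $R$ depends only on $R_0,t,K,c_0$.

Given the past, the averaged gradient differs from $\nabla F(\hat w(s))$ by at most $CP\nu$ in expected Hilbert norm. Also $\E\|\nu\xi\|_\circ\le K\nu$. Let $D_s=\sup\E_0\|\hat w(s)-w(s)\|$. Applying \eqref{eq:gradcont} with base point $w(s)$ gives, for $s<t$ and every $M\ge1$,
\[
D_{s+1}\le D_s+CP\nu+CP^2M(D_s+\nu)+CP\sum_j\theta_s^j(M).
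\]
We have $D_0=0$. Letting first $\nu\to0$ and then $M\to\infty$, we find successively that $D_s\to0$ as $\nu\to0$, for all $s\le t$.

Take one more independent pair $(X,\xi)$, and let
\[
b^k=b^k(w(t);X),\qquad\hat b^k=b^k(\hat w(t)+\nu\xi;X).
\]
By \eqref{eq:triangular}, for every $M\ge1$,
\[
\sup\E_0|\hat b^k-b^k|\le CP^2M(D_t+\nu)+CP\sum_{j>k}\theta_t^j(M).
\]
By the induction hypothesis, the left side tends to zero as $\nu\to0$.

For fixed $\nu$, the second run together with this last pass is a query procedure with $t\lceil\nu^{-2}\rceil+1$ rounds. As in \eqref{eq:pointwise}, on our event
\[
|\hat b_i^k|\le CP(\omega_i^k+tP).
\]
Theorem \ref{thm:query} bounds the fourth moment of the right side uniformly over instances. By \eqref{eq:tailmoment}, $\sup\E_0\tail_M(\hat b^k)\to0$ as $M\to\infty$. Since $\tail_M$ is $1$-Lipschitz,
\[
\limsup_{M\to\infty}\theta_t^k(M)\le\sup\E_0|\hat b^k-b^k| .
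\]
Letting $\nu\to0$ completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:plain}}

\emph{Step 1: good initial points.}
By \eqref{eq:init}, choose $R_0$ so that $w(0)\in\B_{R_0}$ with probability at least $1-\alpha/2$ in every instance. For a finite sequence $\pi$ of numbers in $\{1,\frac12,\frac14,\dots\}$, let $w(\pi)$ be the result of gradient descent with those step-sizes.

There are countably many pairs $(\pi,j)$ with $j$ a positive integer. By Lemma \ref{lem:finite}, Markov's inequality and a union bound, there are numbers $M(\pi,j)\ge1$, the same for all instances, such that with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
w(0)\in\B_{R_0}\qquad\text{and}\qquad\T_{M(\pi,j)}(w(\pi))\le1/j\quad\text{for all }\pi,j .
\end{equation}
Call a run of the backtracking method, on any instance, \emph{good} if \eqref{eq:good} holds. Say that a good run \emph{realizes} $\pi=(\eta_0,\dots,\eta_{t-1})$ if these are its first $t$ accepted step-sizes and $\|\nabla f(w(s))\|>\epsilon$ for all $s<t$.

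The realized sequences form a tree under extension. It suffices to prove that this tree is finite. Its height then bounds the number of iterations of a good run, and its smallest entry bounds the number of trials in each line search.

\emph{Step 2: the tree is finitely branching.}
A good run has $f(w(0))\le CR_0^2$. If it realizes $\pi$, then \eqref{eq:armijo} gives
\begin{equation}\label{eq:length}
\sum_{s<t}\eta_s\le\frac{CR_0^2}{\epsilon^2},\qquad\sum_{s<t}\|w(s+1)-w(s)\|\le\frac{CR_0^2}\epsilon .
\end{equation}
So one set $\B_R$ contains all the iterates in question, together with every point within distance $1$ of them.

Let $w$ be such an iterate, and suppose that $g=\nabla f(w)$ has norm greater than $\epsilon$. Averaging \eqref{eq:descent} over $X$ shows that, for $\eta\le c/P$,
\[
f(w-\eta g)\le f(w)-\eta\|g\|^2+C\eta\|g\|\big(P^2M\eta\|g\|+P\,\T_M(w)\big).
\]
Hence there is an integer $j_0$, depending only on $\epsilon,R,K,c_0$, such that for every $M\ge1$,
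\begin{equation}\label{eq:accept}
\T_M(w)\le1/j_0\quad\Longrightarrow\quad\text{the accepted step-size at $w$ is at least }\frac c{P^2M}.
\end{equation}
Taking $M=M(\pi,j_0)$ shows that each $\pi$ has finitely many children.

\emph{Step 3: there is no infinite branch.}
If the tree were infinite, K\"onig's lemma would give an infinite branch $\eta_0,\eta_1,\dots$. By \eqref{eq:length}, $\sum_s\eta_s<\infty$. Let $E^k(M)$ be the supremum of $\T^k_M(w(t))$ over all $t$ and all good runs that realize $(\eta_0,\dots,\eta_{t-1})$. We show by downward induction on $k$ that $E^k(M)\to0$ as $M\to\infty$.

Fix $t_0$. By \eqref{eq:good}, the part of the supremum with $t\le t_0$ tends to zero. For $t>t_0$ we have
\[
\|w(t)-w(t_0)\|_\circ\le CP\sum_{s\ge t_0}\eta_s .
\]
Compare the backward vectors at these two points using \eqref{eq:triangular}, and average over $X$. For every $M'\ge1$ this gives
\[
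\limsup_{M\to\infty}E^k(M)\le CP^3M'\sum_{s\ge t_0}\eta_s+CP\sum_{j>k}E^j(M').
\]
Let $t_0\to\infty$ and then $M'\to\infty$. The last sum is empty for $k=K$, and for $k<K$ it tends to zero by the induction hypothesis. Thus $E^k(M)\to0$ for every $k$.

Choose $M\ge1$ with $\sum_kE^k(M)\le1/j_0$. By \eqref{eq:accept}, every $\eta_t$ on the branch is at least $c/(P^2M)$. This contradicts $\sum_s\eta_s<\infty$, so the tree is finite. \qed

\end{document}
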